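# How many location estimates does a semiparametric skew-symmetric model require?

Claude

*Autonomous unpublished manuscript*

## Summary

Estimating equations for the location of a skew-symmetric distribution often have several roots, and the usual response is to select one. We study what is gained by reporting several. The symmetric base density is known, while the location, scale and skewing function are not. For every base density, a list of three candidates locates the truth, uniformly over the model, at rate $n^{-1/8}$ if the base is normal, $n^{-1/6}$ if it is symmetric beta, and $n^{-1/4}$ otherwise. Two candidates suffice if the base has unbounded support.

If the square root of the base has a square-integrable second derivative, no list of fixed length improves on these rates, and no single estimator attains them. For normal, logistic and Student bases, the worst-case error of a single estimator decreases at best logarithmically. For some bases of bounded support, no list of two is consistent. For $d$-variate normal and Student bases, with $n/d$ sufficiently large, two candidates attain the optimal rates $(d/n)^{1/8}$ and $(d/n)^{1/4}$.

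*Some key words:* Identifiability; List estimator; Minimax lower bound; Multiple roots; Semiparametric model; Skew-normal distribution.

## 1. Introduction

Let $g$ be a known density on the real line, symmetric about zero. The semiparametric skew-symmetric model (Wang et al., 2004) consists of the densities

$$
f(x)=\frac2\sigma\, g\Big(\frac{x-\xi}{\sigma}\Big)\,w\Big(\frac{x-\xi}{\sigma}\Big),\qquad w\ge0,\quad w(y)+w(-y)=1, \tag{1}
$$

where $\xi\in\mathbb R$, $\sigma>0$ and the skewing function $w$ is measurable. We observe a random sample $X_1,\ldots,X_n$ from $f$. When $w$ describes a selection mechanism, $\xi$ is the centre of the population before selection.

For a normal base, Ma & Hart (2007) estimated $w$ by constrained local likelihood and inserted the result in the estimating equations of Ma et al. (2005). They obtained root-$n$ efficiency at a fixed smooth $w$ with nonsingular information. The equations can have several solutions, and one reason they gave for using profile likelihood is that it returns only one. Their analysis of white cell counts in male athletes nevertheless produced two locations, 5·4 and 8·26, with nearly equal support. Other estimators, and rules for choosing among roots, have been given by Azzalini et al. (2010), Potgieter & Genton (2013) and Potgieter (2017).

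We show that any such choice has a cost in the worst-case rate, and that a very short list removes the cost. A list of length $k$ is a collection of statistics $\hat\xi_1,\ldots,\hat\xi_k$. Let $r_k(n)$ be the infimum of those $r$ for which some list of length $k$ satisfies

$$
\mathrm{pr}\Big(\min_{j\le k}|\hat\xi_j-\xi|\le r\sigma\Big)\ge\frac34\quad\text{for all }(\xi,\sigma,w). \tag{2}
$$

Thus $r_1(n)$ is the minimax error of an ordinary estimator. Call $g$ symmetric beta if, up to scale, it is proportional to $(1-y^2)^{\alpha-1}$ on $(-1,1)$ for some $\alpha>0$. Define

$$
k_0=\begin{cases}2,& g\text{ has unbounded support},\\ 3,& g\text{ has bounded support},\end{cases}
\qquad
m=\begin{cases}4,& g\text{ is normal},\\ 3,& g\text{ is symmetric beta},\\ 2,&\text{otherwise.}\end{cases}
$$

Our main result is that, whenever $g^{1/2}$ has a square-integrable second derivative,

$$
r_k(n)\asymp k^{-1}n^{-1/(2m)}\quad(k\ge k_0),\qquad\qquad r_1(n)/r_{k_0}(n)\to\infty . \tag{3}
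$$

The upper bound on $r_k(n)$ needs no smoothness, moment or identifiability condition. For the model of Ma & Hart, $r_1(n)$ is at least of order $(\log n)^{-1/2}$, whereas $r_2(n)$ is of order $n^{-1/8}$.

The closest earlier work is that of Hallin & Ley (2012, 2014) on parametric skew-symmetric families near symmetry. They found the rates $n^{-1/4}$, $n^{-1/6}$ and $n^{-1/8}$, the last two only for a normal base. Our lower bounds for lists with $m=2$ and $m=4$ use submodels of their type. What is new is that a list of bounded length attains these rates over all skewing functions at once, that a single estimator cannot, and that there is exactly one further exceptional family. The beta exception arises away from symmetry, at $w(y)=(1-y)/2$.

Loss of information about a sign is known in singular parametric models (Rotnitzky et al., 2000). Song (2026) gave uniform rates in a parametric Gaussian selection model, and Ma et al. (2024) found logarithmic rates under a different nonparametric missingness mechanism. Lists are used in robust estimation (Charikar et al., 2017), and general lower-bound methods for them appear in arXiv:2612.38721. The error of the root nearest the truth was used as a simulation benchmark by Potgieter (2017).

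## 2. A list estimator

Let $Y$ have density $g$ and characteristic function $\gamma$. A density $f$ has the form (1) if and only if $|X-\xi|/\sigma$ is distributed as $|Y|$. We then call $(\xi,\sigma)$ a *representation* of $f$, and $\xi$ a *centre*. A centre determines its scale. For a distribution $P$, or its density, put

$$
D(P;\xi,\sigma)=\sup_{y\ge0}\big|P(|X-\xi|\le\sigma y)-\mathrm{pr}(|Y|\le y)\big|,\qquad
A_\epsilon(P)=\{(\xi,\sigma):D(P;\xi,\sigma)<\epsilon\}.
$$

With $P_n$ the empirical distribution, the list is formed as follows.

*Step* 1. Choose $\zeta\in(0,1)$ and set $\epsilon=\{2n^{-1}\log(2/\zeta)\}^{1/2}$.

*Step* 2. Form the confidence set $\hat A=A_\epsilon(P_n)$.

*Step* 3. Report a list $a=(a_1,\ldots,a_k)$ that minimizes, to within a factor of two,

$$
L(a)=\sup_{(\xi,\sigma)\in\hat A}\ \min_{j\le k}\frac{|a_j-\xi|}{\sigma}.
$$

The set $\hat A$ is open, so the supremum may be taken over rational points. For measurability, take the first qualifying list in an enumeration of $\mathbb Q^k$, and a fixed list if there is none. As in Donoho & Liu (1991), the analysis reduces to a deterministic question about nearby distributions. Here that question concerns covering numbers rather than a diameter.

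The lower bounds use formula (7) of Ma & Hart (2007), which they attribute to a referee. They apply it to a density estimate, and we apply it to a chosen integrable function $h\ge0$. Put

$$
\bar h_\xi(y)=\frac{h(\xi+y)+h(\xi-y)}2,\qquad w(y)=\frac{h(\xi+\sigma y)}{2\bar h_\xi(\sigma y)},
$$

with $w=1/2$ where the denominator vanishes. Let $f_{h,\xi,\sigma}$ be the resulting density (1), and write $g_\sigma(y)=g(y/\sigma)/\sigma$. Then

$$
f_{h,\xi,\sigma}(\xi+y)=2w(y/\sigma)g_\sigma(y),\qquad h(\xi+y)=2w(y/\sigma)\bar h_\xi(y). \tag{4}
$$

Multiplication by $2w(y/\sigma)$ does not change the integral of an even function. Hence, with $H(f,h)=\|f^{1/2}-h^{1/2}\|_2$ and $\mathrm{KL}(f,h)=\int f\log(f/h)$,

$$
H(f_{h,\xi,\sigma},h)=H(g_\sigma,\bar h_\xi),\qquad \mathrm{KL}(f_{h,\xi,\sigma},h)=\mathrm{KL}(g_\sigma,\bar h_\xi). \tag{5}
$$

## 3. Asymptotic properties

In this section $c$, $C$ and $\epsilon_0$ are positive constants that depend only on $g$. Proofs are in the Appendix. The first result describes the exact and approximate representations of a density.

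**Proposition 1.** *Let $g$ be any symmetric density.*

(i) *No density has more than $k_0$ representations.*

(ii) *If $f$ has representation $(0,1)$ and $\epsilon\le\epsilon_0$, then $A_\epsilon(f)$ lies in $[-C,C]\times[1/C,C]$ and can be covered by $k_0$ squares of side $C\epsilon^{1/m}$.*

(iii) *If $(0,1)$ is the only representation of $f$, and $w$ is not $g$-almost everywhere affine, then $A_\epsilon(f)$ has diameter $O(\epsilon)$ as $\epsilon\to0$, with a constant depending on $f$.*

**Proposition 2.** *Let $g$ be any symmetric density, and suppose that $2\epsilon\le\epsilon_0$ in Step 1. For every $(\xi,\sigma,w)$, the following hold with probability at least $1-\zeta$. The set $\hat A$ contains $(\xi,\sigma)$, it can be covered by $k_0$ squares of side $C\sigma\epsilon^{1/m}$, and for every $k\ge k_0$ the list in Step 3 satisfies*

$$
\min_{j\le k}|a_j-\xi|\le C\sigma k^{-1}\epsilon^{1/m}.
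$$

By Proposition 1(iii), at a fixed identified density with nonaffine $w$, the same confidence set has diameter of order $n^{-1/2}$. The uniform guarantee therefore costs nothing in rate at regular points.

The converse results use the following condition.

*Condition* S. The function $g^{1/2}$ has a second weak derivative in $L_2(\mathbb R)$.

It holds for the normal, the logistic and all Student densities. A symmetric beta density satisfies it exactly when $\alpha>4$.

**Proposition 3.** *Under Condition S, $r_k(n)\ge ck^{-1}n^{-1/(2m)}$ for all $n,k\ge1$.*

**Proposition 4.** (i) *Under Condition S, $n^{1/(2m)}r_1(n)\to\infty$.*

(ii) *If $g$ is bounded and nonincreasing on $[0,\infty)$, then $r_1(n)\ge a$ for every $a>0$ such that*

$$
16n\sum_{j=0}^\infty\gamma^2\Big\{\frac{(2j+1)\pi}{2a}\Big\}<a\,g(a). \tag{6}
$$

Taking $\zeta=1/4$ in Proposition 2 gives the main result.

**Corollary 1.** *Under Condition S, (3) holds as $n\to\infty$, uniformly in $k\ge k_0$.*

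Ma & Hart assume that $w$ has two bounded derivatives, with no common bound specified. This restriction leaves $r_k(n)$ unchanged, because such functions are dense among skewing functions in $L_1(g)$, and (2) is preserved under total variation limits with $(\xi,\sigma)$ fixed.

The constants in Proposition 1 come from a compactness argument and are not explicit. We do not determine the exact order of $r_1(n)$, or which bases of bounded support need the third candidate. Example 3 shows that some do.

## 4. Examples

*Example* 1. For the standard normal base $\phi$, (6) gives

$$
\liminf_{n\to\infty}\,(\log n)^{1/2}r_1(n)\ge\pi/2,
$$

whereas $r_2(n)\asymp n^{-1/8}$. With $a=1/4$, inequality (6) holds for all $n\le8\times10^{14}$. At those sample sizes, no estimator and no root selection rule can guarantee an error bound smaller than $\sigma/4$ with probability $3/4$. For logistic and Student bases, $\gamma$ decays exponentially, so $r_1(n)\ge c/\log n$ for large $n$, whereas $r_2(n)\asymp n^{-1/4}$.

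*Example* 2. Let $g(y)=\{\phi(y-1)+\phi(y+1)\}/2$. The density $\phi$ has the representations $(1,1)$ and $(-1,1)$. Thus $r_1(n)\ge1$ for all $n$, although $r_2(n)\asymp n^{-1/4}$.

*Example* 3. Let $Y=\sum_{j=0}^{J-1}2^{j/J}U_j$, where the $U_j$ are independent and uniform on $(-1,1)$. These are the smooth Bernoulli convolutions of Wintner (1935). With $\lambda=2^{1/J}$, cancellation gives $\gamma(\lambda t)=\gamma(t)\cos t$. Hence $g$ itself has the three representations

$$
(-1,\lambda),\qquad(0,1),\qquad(1,\lambda).
$$

If (2) holds, the three corresponding events have probability at least $3/4$ under the same law, so they intersect. For $k=2$ and $r<1/3$ this is impossible, since two points cannot meet three disjoint intervals. Therefore $r_2(n)\ge1/3$ for all $n$.

For $J\ge5$, $g$ is three times continuously differentiable and positive inside its support. Near each endpoint it is a multiple of the $(J-1)$th power of the distance to that endpoint. It thus satisfies Condition S and is not a beta density, so $r_3(n)\asymp n^{-1/4}$.

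## 5. A multivariate extension

Let $g$ now be the density of $VZ$, where $Z\sim N_d(0,I)$ and $V>0$ is an independent scalar with known distribution. Consider

$$
f(x)=2|\Sigma|^{-1/2}g\{\Sigma^{-1/2}(x-\xi)\}\,w\{\Sigma^{-1/2}(x-\xi)\},\qquad x\in\mathbb R^d,
$$

with $\xi$, the positive-definite matrix $\Sigma$ and the skewing function $w$ all unknown. Define $r_k(n,d)$ as in (2), with error $\min_j\|\Sigma^{-1/2}(\hat\xi_j-\xi)\|$. The number of candidates needed does not grow with $d$.

**Proposition 5.** *Suppose that $E(V^{-4})<\infty$. Let $m=4$ if $V$ is constant, and $m=2$ otherwise. There are constants $c,C>0$, depending only on the distribution of $V$, such that for all $d\ge1$, $n\ge Cd$ and $k\ge2$,*

$$
c\,k^{-1/d}(d/n)^{1/(2m)}\le r_k(n,d)\le C\,k^{-1/d}(d/n)^{1/(2m)}.
$$

The moment condition holds for every multivariate Student base. Up to constants, two candidates do as well as $2^d$.

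## Appendix

### *Technical proofs*

Rescaling $g$ changes only constants. We take $g=\phi$ in the normal case. When the support is bounded, we take its convex hull to be $[-1,1]$.

A *test function* is an even Schwartz function. Say that a centre $\xi_*$ of $f$ has *order at least $q$* if there is a smooth positive function $s$ near $\xi_*$ such that, for every test function $\psi$,

$$
E\psi(X-\xi)-E\psi\{s(\xi)Y\}=O(|\xi-\xi_*|^q). \tag{A1}
$$

Every centre has order at least one, and the definition is invariant under changes of location and scale of $X$. To *standardize* a centre is to make its representation $(0,1)$ by such a change.

**Lemma A1.** (a) *If a standardized centre has order at least two, then $f(y)=(1-py)g(y)$, where $p=s'(0)$. If the support of $g$ is unbounded, then $p=0$.*

(b) *If it has order at least three, then either $g$ is normal, or $g$ is symmetric beta and $|p|=1$.*

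(c) *If the support of $g$ is unbounded, there are at most two centres, and a centre of order at least two is the only centre.*

(d) *If the support of $g$ is bounded, there are at most three centres. Suppose that distinct centres $\xi_j$ have orders at least $q_j\ge1$, where $\sum q_j=4$. After standardization these centres are $-\delta,0,\delta$ for some $\delta>0$, the $q_j$ are $1,2,1$, $f=g$, and*

$$
\gamma(\lambda t)=\gamma(t)\cos\delta t,\qquad\lambda=1+\delta. \tag{A2}
$$

*Proof.* (a) The even part of $f$ is $g$. Differentiating (A1) gives $-E\psi'(X)=pE\{Y\psi'(Y)\}$. Every smooth odd function of compact support is the derivative of a test function, so the odd part of $f$ is $-pyg(y)$. Since $f\ge0$, we have $|pY|\le1$ almost surely.

(b) Put $b=s''(0)$. A second differentiation, together with $E\psi''(X)=E\psi''(Y)$, gives

$$
E\{(1-p^2Y^2)\chi'(Y)-bY\chi(Y)\}=0
$$

for all smooth odd $\chi$ of compact support. For even $\chi$ this holds by symmetry. Hence $\{(1-p^2y^2)g\}'=-byg$ in the sense of distributions. The interval $|py|<1$ carries all the mass of $g$. On it, the solutions are multiples of $\exp(-by^2/2)$ if $p=0$, and of $(1-p^2y^2)^{b/(2p^2)-1}$ otherwise. In the second case our normalization forces $|p|=1$.

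(c) Let $(\xi_1,\sigma_1)$ and $(\xi_2,\sigma_2)$ be representations. The variables $|X-\xi_1|$ and $|X-\xi_2|$ differ by at most $|\xi_1-\xi_2|$, and so do their quantiles. Thus $|\sigma_1-\sigma_2|y\le|\xi_1-\xi_2|$ for every quantile $y$ of $|Y|$. The quantiles are unbounded, so all centres have the same scale $\sigma$.

Each centre therefore satisfies $\mathrm{Re}\{e^{-it\xi}E(e^{itX})\}=\gamma(\sigma t)$. For small $t>0$, three centres would give three distinct collinear points on the unit circle, which is impossible. If a standardized centre has order at least two, then $f=g$ by (a). Any centre then satisfies $\gamma(t)\cos t\xi=\gamma(t)$, so $\xi=0$.

(d) Let $[x_-,x_+]$ be the convex hull of the support of $f$. A centre $\xi$ has scale $\sigma=\max(\xi-x_-,x_+-\xi)$. Put $T(u)=\mathrm{pr}(|Y|>1-u)$. If $\xi$ is to the left of the midpoint, then $\mathrm{pr}(X>x_+-u)=T(u/\sigma)$ for small $u>0$. Two such centres have different scales, so they would give $T(u)=T(\theta u)$ for some $\theta<1$ and all small $u$. Iteration yields $T(u)=T(0+)=0$, a contradiction. The right side is similar. There is thus at most one centre on each side of the midpoint. By (a), a centre of order at least two is the midpoint.

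If $\sum q_j=4$, the midpoint must be one of the $\xi_j$, with a value $q_0\ge2$. Standardize it and put $v=E(Y^2)\in(0,1)$. Then $E(X)=-pv$ and $E(X^2)=v$. With $\kappa=E(Y^4)/v^2>1$, consider the polynomial

$$
E(X-\xi)^4-\kappa\{E(X-\xi)^2\}^2 .
$$

Test functions that equal $y^2$ and $y^4$ on a large interval show that it vanishes to order at least $q_j$ at $\xi_j$. As a polynomial in $\xi-E(X)$, it has degree four and no cubic term. Hence

$$
\sum q_j\xi_j=-4pv. \tag{A3}
$$

A nonzero centre has scale $1+|\xi|$, so $v(1+|\xi|)^2=v+2pv\xi+\xi^2$. A positive centre therefore equals $2v(1-p)/(1-v)$, and a negative one equals $-2v(1+p)/(1-v)$.

If $q_0\ge3$, then $|p|=1$ by (b). The left side of (A3) is then $0$ or $-4pv/(1-v)$, and both values contradict (A3). So $q_0=2$ and both nonzero centres occur. Now (A3) reads $-4pv/(1-v)=-4pv$, whence $p=0$ and $\delta=2v/(1-v)$. Finally, $E\cos t(X-\delta)=\gamma(\lambda t)$ is (A2). □

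**Lemma A2.** *If $|Y|\le1$ and (A2) holds with $\delta>0$, the following functions are linearly independent:*

$$
e_0=t^2\gamma(t)\cos\delta t,\quad e_1=\gamma'(t)\sin\delta t,\quad e_2=t\gamma(t)\sin\delta t,\quad e_3=t\gamma'(\lambda t).
$$

*Proof.* By (A2), $\lambda e_3=t\gamma'(t)\cos\delta t-\delta e_2$. A nontrivial relation can therefore be written as

$$
\gamma'(t)(c_1\sin\delta t+c_3t\cos\delta t)=\gamma(t)(c_2t\sin\delta t+c_0t^2\cos\delta t).
$$

It extends to complex $t$ because $\gamma$ is entire. On the imaginary axis, $|\gamma'/\gamma|\le1$ and $|\tan\delta t|\to1$ at infinity. Comparing growth gives $c_0=0$. If $c_3=0$, it also gives $c_2=0$, and then $c_1=0$. We may thus take $c_3=1$.

By (A2), $\gamma$ vanishes at $t_j=(2j+1)t_0$, where $t_0=\lambda\pi/(2\delta)$. Since $\gamma'/\gamma$ has a pole there,

$$
c_1\sin\delta t_j+t_j\cos\delta t_j=0 .
$$

Hence $\cos\delta t_j\to0$, and so $\sin2\delta t_0=\sin(\delta t_{j+1}-\delta t_j)\to0$. Thus $2\delta t_0$ is a multiple of $\pi$. It follows that $|\cos\delta t_j|$ is constant, hence zero, and $c_1=0$.

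Now $\gamma'/\gamma=c_2\tan\delta t$, so $\log\gamma(t)=\beta\log\cos\delta t$ near zero for some $\beta$. Take logarithms in (A2) and compare the coefficients of $t^2$ and $t^4$. This gives $\beta\lambda^2=\beta+1=\beta\lambda^4$, which is impossible for $\lambda>1$. □

*Proof of Proposition* 1. Part (i) is in Lemma A1. We prove (ii) in four steps.

*Compactness.* Let $f_l$ have representation $(0,1)$, let $\epsilon_l\to0$, and let $(\xi_l,\sigma_l)\in A_{\epsilon_l}(f_l)$. Since $f_l\le2g$, a subsequence of the laws converges weakly to a law with density $f\le2g$ and representation $(0,1)$. Under $f_l$, $|X-\xi_l|/\sigma_l$ converges in distribution to $|Y|$. Along a further subsequence, $(X-\xi_l)/\sigma_l$ therefore has a nondegenerate limit. By the convergence of types theorem, $(\xi_l,\sigma_l)$ converges along it to a representation of $f$. This proves the inclusion in (ii).

Write $M_\psi(\xi)=E\psi(X-\xi)$ and $N_\psi(\sigma)=E\psi(\sigma Y)$. On $A_\epsilon(f)$, integration by parts gives

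$$
|M_\psi(\xi)-N_\psi(\sigma)|\le\epsilon\int_0^\infty|\psi'| .
$$

For $\psi_0(y)=e^{-y^2/2}$, the smooth map $N_{\psi_0}:(0,\infty)\to(0,1)$ is onto and has negative derivative. Define

$$
s=N_{\psi_0}^{-1}\circ M_{\psi_0},\qquad Q_\psi=M_\psi-N_\psi\circ s .
$$

Uniformly in $f$ and over $A_\epsilon(f)$, for small $\epsilon$ and each fixed $\psi$,

$$
\sigma=s(\xi)+O(\epsilon),\qquad Q_\psi(\xi)=O(\epsilon). \tag{A4}
$$

Since $|M_{\psi_0}'|\le1$, any two points of $A_\epsilon(f)$ satisfy $|\sigma-\sigma'|\le C(|\xi-\xi'|+\epsilon)$. It therefore suffices to show that $A_\epsilon(f)$ contains no $k_0+1$ points whose locations are pairwise more than $C\epsilon^{1/m}$ apart.

*Reduction to two cases.* Suppose otherwise. There are then $f_l$, $\epsilon_l\to0$ and points of $A_{\epsilon_l}(f_l)$ with locations $\xi_1<\cdots<\xi_{k_0+1}$, whose smallest gap $\eta$ satisfies $\epsilon=o(\eta^m)$. We often suppress $l$. Pass to a subsequence on which $f_l$ converges weakly to $f$ and all the points converge to representations of $f$.

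Each derivative of $M_\psi$ converges pointwise and is equicontinuous in $l$. Hence $s$ and $Q_\psi$ converge locally uniformly, with all derivatives, to the corresponding functions for $f$.

Suppose that $q\le m+1$ of the locations converge to $\xi_*$. By (A4), divided differences of $Q_\psi$ of order $j\le q-1$ at these locations are $O(\epsilon\eta^{-j})=o(1)$. By the mean value theorem for divided differences, the limiting $Q_\psi$ vanishes to order $q$ at $\xi_*$. Thus $\xi_*$ has order at least $q$.

If $m=2$, Lemma A1(b) shows that no three locations have a common limit. If $m\ge3$, there are at most $m+1$ locations in all. In either case, each limiting centre has order at least the number of locations that converge to it. By Lemma A1(c) and (d), only two cases remain:

- $g$ is normal and all three locations have the same limit;
- the support is bounded and the limit is the configuration in Lemma A1(d).

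*The normal case.* By Lemma A1(a) and (c), the common limit is $0$ and $f=\phi$. Put $\rho=\xi_3-\xi_1$, $v=s^2$ and $K_\psi(v)=N_\psi(v^{1/2})$. The limiting function $v$ is $2e^{\xi^2/2}-1$. Thus $v\to1$ and $v''\to2$ uniformly on $[\xi_1,\xi_3]$.

Since $M_\psi''=M_{\psi''}$ and $K_{\psi''}=2K_\psi'$,

$$
Q_\psi''=Q_{\psi''}+(2-v'')K_\psi'(v)-(v')^2K_\psi''(v).
$$

Apply this to $\psi_0$, for which $Q_{\psi_0}\equiv0$, and to $\psi_1(y)=e^{-y^2}$. The corresponding functions $K_\psi$ are $K_0(v)=(1+v)^{-1/2}$ and $K_1(v)=(1+2v)^{-1/2}$. Eliminating $2-v''$ gives

$$
Q_{\psi_1}''=Q_{\psi_1''}-\frac{K_1'}{K_0'}Q_{\psi_0''}+\Big(\frac{K_1'K_0''}{K_0'}-K_1''\Big)(v')^2. \tag{A5}
$$

The last coefficient tends to $K_1'(1)/4\ne0$.

Average (A5) over a variable $U$ with the triangular density on $[\xi_1,\xi_3]$ and mode $\xi_2$. The left side becomes twice the second divided difference of $Q_{\psi_1}$, which is $O(\epsilon/\eta^2)=o(\rho^2)$. For each $\psi$, $Q_\psi''\to0$ uniformly on the interval. Linear interpolation between its endpoints then gives $Q_\psi=O(\epsilon)+o(\rho^2)=o(\rho^2)$ there. Consequently $E\{v'(U)^2\}=o(\rho^2)$. But eventually $v''\ge1$, so

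$$
E\{v'(U)^2\}\ge\mathrm{var}\{v'(U)\}\ge\mathrm{var}(U)\ge\rho^2/24,
$$

a contradiction.

*The bounded case.* Change location and scale, depending on $l$, so that the two inner points are $(\pm a,1\pm pa)$. Then $a\to0$ and $\epsilon=o(a^2)$. Also $p\to0$, by (A4) and because the limiting slope of $s$ is zero. Write the outer points as $(\pm b_\pm,\lambda_\pm)$, where $b_\pm\to\delta$ and $\lambda_\pm\to\lambda$.

Fix $t\ne0$, and let $A+iB$ be the characteristic function at $t$ of the transformed $f_l$. The supports are uniformly bounded, so a cosine agrees with a test function on the relevant range. At each of the four points,

$$
A\cos t\xi+B\sin t\xi=\gamma(\sigma t)+o(a^2).
$$

Adding and subtracting the two inner equations gives

$$
A=\gamma(t)(1+a^2t^2/2)+o(a^2),\qquad B=p\gamma'(t)+o(a). \tag{A6}
$$

The outer equations are

$$
A\cos tb_\pm\pm B\sin tb_\pm=\gamma(\lambda_\pm t)+o(a^2). \tag{A7}
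$$

Put $z_\pm=|p|+|b_\pm-\delta|+|\lambda_\pm-\lambda|$. Substituting (A6) in (A7) and using (A2),

$$
\pm p\,e_1(t)-(b_\pm-\delta)e_2(t)-(\lambda_\pm-\lambda)e_3(t)=o(a)+o(z_\pm).
$$

By Lemma A2, three suitable values of $t$ make this linear system nonsingular. Hence $z_\pm=o(a)$ and $B=o(a)$.

Now add the two equations (A7). The term involving $B$, and all terms quadratic in $z_\pm$, are $o(a^2)$. This leaves

$$
a^2e_0(t)-(b_++b_--2\delta)e_2(t)-(\lambda_++\lambda_--2\lambda)e_3(t)=o(a^2).
$$

Lemma A2 now gives $a^2=o(a^2)$, a contradiction. This proves (ii).

For (iii), the compactness step shows that $A_\epsilon(f)$ shrinks to $(0,1)$. By Lemma A1(a), $Q_\psi'(0)\ne0$ for some $\psi$. Since $Q_\psi(0)=0$, the claim follows from (A4). □

*Proof of Proposition* 2. The empirical distribution function satisfies $\mathrm{pr}(\|F_n-F\|_\infty\ge x)\le2e^{-2nx^2}$ (Massart, 1990). With probability at least $1-\zeta$, therefore, $\|F_n-F\|_\infty<\epsilon/2$. On this event $(\xi,\sigma)\in\hat A\subset A_{2\epsilon}(f)$.

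Standardize the true parameter and apply Proposition 1(ii) to obtain the covering. Divide each of the $k_0$ location intervals into $\lfloor k/k_0\rfloor$ equal parts and take their midpoints. Since all scales in $\hat A$ are at least $\sigma/C$, this shows that $\inf L\le Ck^{-1}\epsilon^{1/m}$. On the same event, $L$ is continuous and has positive infimum, so a qualifying rational list exists. Its error at the true parameter is at most $\sigma L(a)$. □

**Lemma A3.** (a) *Under Condition S, $\xi^{-2}(f_{g,\xi,1}^{1/2}-g^{1/2})$ converges in $L_2$ as $\xi\to0$, with the same limit from both sides.*

(b) *If $g$ is symmetric beta with $\alpha>4$, $h(y)=(1-y)g(y)$ and $s=1+\xi+\alpha\xi^2$, then $H(f_{h,\xi,s},h)=O(\xi^3)$ as $\xi\downarrow0$.*

(c) *If $g=\phi$ and $s^2=1+\xi^2$, then $\mathrm{KL}(f_{\phi,\xi,s},\phi)\le C\xi^8$ for $|\xi|\le1$.*

*Proof.* (a) Put $u=g^{1/2}$ and $v=g^{1/4}$, taking continuous versions. We first show that $v'\in L_4$, a fact due to Lions & Villani (1995). For $\tau>0$, integration by parts and the Cauchy–Schwarz inequality give

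$$
I=\int\frac{(u')^4}{(u+\tau)^2}=3\int\frac{(u')^2u''}{u+\tau}\le3I^{1/2}\|u''\|_2 .
$$

The derivatives of $(u+\tau)^{1/2}$ are thus bounded in $L_4$, and we let $\tau\downarrow0$. Also, $v'$ and $u''$ vanish almost everywhere on $\{g=0\}$, since a weak derivative vanishes almost everywhere on a level set.

Write $u_\pm=u(\cdot\pm\xi)$, $v_\pm=v(\cdot\pm\xi)$ and $S=(u_++u_-)/2$. Since $\bar g_\xi-S^2=(u_+-u_-)^2/4$,

$$
\bar g_\xi^{1/2}-u=(S-u)+\Lambda\,(v_+-v_-)^2,\qquad\Lambda=\frac{(v_++v_-)^2}{4(\bar g_\xi^{1/2}+S)},
$$

with $\Lambda=0$ where $S=0$. Here $0\le\Lambda\le1/2$, and $\Lambda\to1/2$ on $\{g>0\}$. Moreover, $(S-u)/\xi^2\to u''/2$ in $L_2$ and $(v_+-v_-)/\xi\to2v'$ in $L_4$. Hence

$$
\xi^{-2}(\bar g_\xi^{1/2}-u)\to\ell=u''/2+2(v')^2\quad\text{in }L_2 .
$$

By (4), the value of $f_{g,\xi,1}^{1/2}-u$ at $\xi+y$ is $\{2w(y)\}^{1/2}\{u(y)-\bar g_\xi^{1/2}(y)\}$. The factor $2w$ is bounded and tends to one on $\{g>0\}$, and $\ell$ vanishes almost everywhere off this set. Dominated convergence and continuity of translation in $L_2$ give the limit $-\ell$.

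(b) Let $R=\bar h_\xi-g_s$. For $|y|<1$, $R$ vanishes at $\xi=0$. The first derivatives of $\bar h_\xi$ and $g_s$ with respect to $\xi$ both equal $-(yg)'$ there. Their second derivatives are $g''$ and $(y^2g)''-2\alpha(yg)'$, which agree because $\{(1-y^2)g\}'=-2\alpha yg$. So $R=O(\xi^3)$ locally uniformly on $(-1,1)$.

By symmetry we need only integrate over $y\ge0$. With $z=1+\xi-y$, a constant multiple of $R$ is

$$
\tfrac12z_+^{\alpha-1}(2-z)^\alpha+\tfrac12(z-2\xi)_+^\alpha(2+2\xi-z)^{\alpha-1}
-s^{1-2\alpha}(z+\alpha\xi^2)_+^{\alpha-1}(2+2\xi+\alpha\xi^2-z)^{\alpha-1}.
$$

For small $\xi$ we have $\bar h_\xi\ge cz_+^{\alpha-1}$. The integrand of $H^2(g_s,\bar h_\xi)$ is at most $R^2/\bar h_\xi$, and also at most $g_s+\bar h_\xi$. We split the range of $z$ into three parts.

On $4\xi\le z\le1+\xi$, apply Taylor's theorem in $\xi$ at fixed $z$. The terms through order two vanish, and the third derivative is $O(z^{\alpha-3})$ throughout $[0,\xi]$. The contribution to $H^2$ is at most $C\xi^6\int_0^2z^{\alpha-5}dz=O(\xi^6)$.

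On $\xi^2\le z\le4\xi$, the first term and the subtracted term both equal $(2z)^{\alpha-1}\{1+O(\xi^2/z)\}$, and the second term is $O(z^\alpha)$. Thus $R=O(\xi^2z^{\alpha-2})$, and the contribution is $O(\xi^{\alpha+2})$.

On $z\le\xi^2$, both densities have mass $O(\xi^{2\alpha})$. Since $\alpha>4$, (5) completes the proof.

(c) We have $\bar\phi_\xi(y)=\phi(y)e^{-\xi^2/2}\cosh\xi y$. By (5), with $Z$ standard normal, the divergence is

$$
\xi^2-\tfrac12\log(1+\xi^2)-E\log\cosh(\xi sZ).
$$

For all real $x$, $|\log\cosh x-x^2/2+x^4/12-x^6/45|\le Cx^8$. The expectation is therefore $\xi^2/2+\xi^4/4-\xi^6/6+O(\xi^8)$. The first two terms together have the same expansion. □

The skewing functions in (c) are logistic, the case for which Hallin & Ley (2014) found the rate $n^{-1/8}$.

*Proof of Proposition* 3. We use $H^2\le\mathrm{KL}$, and the fact that the total variation distance between $n$-fold products is at most $n^{1/2}H$. Lemma A3 supplies a density $h$ and, for all small $\xi>0$, model densities $f_\xi$ with location $\xi$, scale at most two and $H(f_\xi,h)\le C\xi^m$.

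Take $\rho=cn^{-1/(2m)}$, with $c$ so small that the product laws are within $1/4$ in total variation for $0<\xi\le\rho$. If a list satisfies (2), then

$$
\mathrm{pr}_h\big(\min_j|\hat\xi_j-\xi|\le2r\big)\ge1/2\qquad(0<\xi\le\rho).
$$

Integrating over $\xi$, as in Pratt (1961), gives $4kr\ge\rho/2$. □

*Proof of Proposition* 4. Suppose that densities $f_\pm$ have representations $(\pm a,1)$ and $nH^2(f_+,f_-)<1/4$. Then $r_1(n)\ge a$. Indeed, for $r<a$ the two events in (2) are disjoint, which would force a total variation distance of at least $1/2$.

We prove (ii) first. The construction expresses $g$ approximately as a convolution with a symmetric two-point law. Approximate factorizations of the normal law are familiar from the stability theory of Cramér's theorem (Maloshevskii, 1968). Put

$$
h(x)=2\sum_{j\ge0}(-1)^jg\{|x|+(2j+1)a\},\qquad\vartheta(y)=\sum_{j\in\mathbb Z}(-1)^jg(y+2ja).
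$$

By monotonicity, both series converge absolutely, $\vartheta$ is bounded, and $0\le h(x)\le2g(|x|+a)$. Both functions are even. Cancelling terms gives

$$
\bar h_a(y)=\bar h_{-a}(y)=g(y)-\vartheta(y)1(|y|<a).
$$

Let $t_j=(2j+1)\pi/(2a)$. The functions $a^{-1/2}\cos t_jy$, $j\ge0$, form an orthonormal basis of the even functions in $L_2(-a,a)$. Each changes sign under a shift by $2a$, so $\int_{-a}^a\vartheta(y)\cos t_jy\,dy=\gamma(t_j)$. With $f_\pm=f_{h,\pm a,1}$, identity (5) and Parseval's formula give

$$
H^2(f_\pm,h)\le\int_{-a}^a\frac{\vartheta^2}{g}\le\frac1{ag(a)}\sum_{j\ge0}\gamma^2(t_j).
$$

By the triangle inequality, (6) implies $nH^2(f_+,f_-)<1/4$. This proves (ii).

For (i) with $m=2$, Lemma A3(a) gives $H(f_{g,a,1},f_{g,-a,1})=o(a^2)$. Take $a=Mn^{-1/4}$ with $M$ arbitrarily large. For a beta base, the standard Bessel function estimate $\gamma(t)=O(|t|^{-\alpha})$ and (ii) give $r_1(n)\ge cn^{-1/(2\alpha-1)}$, and $2\alpha-1>7$. For the normal base, (6) holds for large $n$ with $a=b(\log n)^{-1/2}$ and any $0<b<\pi/2$. □

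*Proof of Proposition* 5. For $u\ne0$, the variable $u^{\mathrm T}X$ follows (1) with parameters $u^{\mathrm T}\xi$ and $(u^{\mathrm T}\Sigma u)^{1/2}$. Its base is the density of $VZ_1$. This base does not depend on $d$, has unbounded support, and is normal only if $V$ is constant. Let $P_n^u$ be the empirical law of the $u^{\mathrm T}X_i$, and put

$$
\hat A=\Big\{(\xi,\Sigma):\sup_{u\ne0}D\big(P_n^u;u^{\mathrm T}\xi,(u^{\mathrm T}\Sigma u)^{1/2}\big)<\epsilon\Big\}.
$$

The expected supremum of $|P_n-P|$ over half-spaces is at most $C_0(d/n)^{1/2}$, for an absolute constant $C_0$ (Vershynin, 2018, Theorem 8.3.23). Take $\epsilon=9C_0(d/n)^{1/2}$. By Markov's inequality, with probability at least $3/4$, $\hat A$ contains the truth and each of its projections lies in the corresponding set $A_{2\epsilon}$.

By affine equivariance, take the truth to be $(0,I)$. Proposition 1(ii) shows that $\Sigma\ge C^{-2}I$ on $\hat A$. Given three locations, consider unit vectors $u$ in a plane containing their differences. For each difference $z$, fewer than one third of these directions have $|u^{\mathrm T}z|<\|z\|/3$. Some direction therefore preserves all three distances to within a factor of three; for $d=1$ this is trivial. Applying Proposition 1(ii) in that direction shows that the locations in $\hat A$ can be covered by two balls of radius $C\epsilon^{1/m}$.

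A unit ball can be covered by $N$ balls of radius $3N^{-1/d}$. Take $N=\lfloor k/2\rfloor$ and apply Step 3 with error $\|\Sigma^{-1/2}(a_j-\xi)\|$. This gives the upper bound.

For the lower bound, (5) holds in $\mathbb R^d$ by the same argument. Take $h=g$ and $\|\xi\|\le1$. If $V$ is constant, say $V=1$, use $\Sigma=I+\xi\xi^{\mathrm T}$. The divergence reduces to one in the direction of $\xi$, and Lemma A3(c) bounds it by $C\|\xi\|^8$. Otherwise use $\Sigma=I$. Joint convexity of the divergence, and $\log\cosh x\ge x^2/2-x^4/12$, give

$$
\mathrm{KL}(g,\bar g_\xi)\le E\Big\{\frac{\|\xi\|^2}{2V^2}-\log\cosh\frac{\|\xi\|Z_1}{V}\Big\}\le\frac{\|\xi\|^4}{4}E(V^{-4}).
$$

We finish with the volume form of Fano's argument (Duchi & Wainwright, 2013). Let $\xi$ be uniform on the ball of radius $\rho=(d/n)^{1/(2m)}$. Let $\mathbb P$ be the joint law of $\xi$ and the sample, and let $\mathbb Q$ be the law under which the sample is drawn from $g$ independently of $\xi$. Then $\mathrm{KL}(\mathbb P,\mathbb Q)\le Cn\rho^{2m}=Cd$.

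Suppose that a list achieves error $r$, and let $\mathcal E$ be the event that some candidate is within Euclidean distance $2r$ of $\xi$. Then $\mathbb P(\mathcal E)\ge3/4$ and $\mathbb Q(\mathcal E)\le k(2r/\rho)^d$. The data-processing inequality gives

$$
\tfrac34\log\{1/\mathbb Q(\mathcal E)\}\le Cd+\log2 .
$$

Hence $r\ge ck^{-1/d}\rho$. □
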